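\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}

\title{Expansion Coding for the AEN Channel:\\
A Short Proof of the Capacity Gap at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Koyluoglu, Appaiah, Si and
Vishwanath that expansion coding, with carryovers decoded, approaches the
capacity of the additive exponential noise (AEN) channel at high SNR. The
proof rests on one identity: the differential entropy of an exponential
random variable is the sum of the entropies of the binary digits used for
coding and of two boundary terms. This identity replaces the level-by-level
entropy estimates and the shift of levels found in earlier proofs. For unit
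noise mean, capacity $\gamma=\log(1+\SNR)$, and coding on the integer levels
from $-L$ to $L+\gamma$, the gap to capacity is shown to be at most
$\gamma2^{-\gamma}+3\cdot2^{-L}\log e$ bits. Under the hypotheses of the
original theorem, which guarantees a gap of at most $\epsilon$, this bound
is at most $\epsilon/4$.
\end{abstract}

\section{Introduction}

In this work, we revisit the analysis of expansion coding for the additive
exponential noise (AEN) channel. The scheme is due to Koyluoglu, Appaiah, Si
and Vishwanath \cite{KASV}. It writes the input and the noise in base two and
places a binary code on each of finitely many digit positions, called levels.
Their main result \cite[Theorem~5]{KASV} concerns unit noise mean and a
receiver that decodes the carryovers. With
$c=\log\frac{16\log e}{\epsilon}$, it states that the rate is within
$\epsilon$ of the capacity $\gamma=\log(1+\SNR)$ if $\gamma\geq2c$ and the
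levels run from $-L$ to $L+\gamma$ with $L\geq c$.

We prove this theorem by treating all levels at once. The capacity is the
difference of the differential entropies of two exponential variables, with
means $1+\SNR$ and $1$. An exponential density factors over the digits in
use, the part below them and the part above them. Each of the two
differential entropies is therefore a sum of digit entropies plus two
boundary terms, and only the boundary terms need to be estimated. The same
factorization gives the law of the noise digits, so it also yields
achievability. The argument applies whether or not $\gamma$ is an integer.

The capacity of the AEN channel was found by Verd\'u \cite{Verdu}, and signal
constellations for it were designed by Martinez \cite{Martinez} and Le~Goff
\cite{LeGoff}. The proof in \cite{KASV} first identifies the digit laws
through infinite products of moment generating functions. It then bounds the
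entropy of a single digit in two regimes, observes that the signal digit laws
are the noise digit laws shifted by $\gamma$ levels, and sums the bounds over
three ranges of levels. The later treatment \cite[Lemma~5 and Theorem~7]{SKAV}
is also built on the shift and the single-digit bounds. The shift can be
arranged as a cancellation between two sums, as in
\cite[Appendix~E]{SKV}, but the two surviving tails must then still be
bounded level by level. The proof below needs no infinite product, no shift,
no division into ranges, and no estimate for the entropy of an individual
digit.

Several ingredients are not new. The scheme, its input distribution, the time
sharing, and the first step $H(p\otimes q)\geq H(p)$ are taken from
\cite{KASV}. Independence of the digits of an exponential variable is
classical; see Marsaglia \cite{Marsaglia}. Decoding the levels in succession
goes back to Imai and Hirakawa \cite{IH}. The comparison of quantized and
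differential entropy is standard \cite[Section~8.3]{CT}, and Forney, Trott
and Chung \cite{FTC} express sums of level capacities through differential
entropies for lattice partitions in Gaussian noise. The contribution here is
to obtain the capacity gap of expansion coding directly from such an entropy
identity.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:exp} proves the
identity, and Section~\ref{sec:mod} derives the achievable rate and the gap.
Section~\ref{sec:disc} closes with some remarks.

\section{Channel model and background}\label{sec:model}

The channel is
\[
Y_i=X_i+N_i,\qquad i=1,\dots,n,
\]
where the $N_i$ are i.i.d.\ exponential with mean $E_N>0$ and independent of
the input. Inputs are nonnegative and obey
$\frac1n\sum_i\EE[X_i]\leq E_X$, where $E_X>0$. A rate is achievable if it is
attained by such codes with average error probability tending to zero as
$n\to\infty$. With $\SNR=E_X/E_N$, the capacity is \cite{Verdu}
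\[
C=\gamma\triangleq\log(1+\SNR).
\]
This result serves only to identify $\gamma$ as the capacity.

Logarithms are to base two, and $\ln$ is the natural logarithm. We write $h$
for differential entropy and $H$ for discrete entropy, with $H(p)$ the entropy
of a Bernoulli($p$) variable. We put $p\otimes q=p(1-q)+q(1-p)$.

For achievability we use Shannon's coding theorem with an input cost
\cite[Section~3.3]{EK}, in the following form. On a binary symmetric channel
(BSC) with crossover probability $q$, let $p\in[0,\frac12]$ and
$0<R<H(p\otimes q)-H(q)$. Then there are codes of rate at least $R$, for all
large lengths $n$, in which every codeword has at most $np$ ones and whose
error probability tends to zero.

\section{Exponential distribution: expansion and entropy}\label{sec:exp}

Fix integers $L_1,L_2$ with $-L_1\leq L_2$. Sums and products over $l$ run
over the levels $-L_1\leq l\leq L_2$. Put
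\[
a=2^{-L_1},\qquad b=2^{L_2+1}.
\]
Every $z\geq0$ has a unique representation
\begin{equation}\label{eq:expand}
z=u+\sum_l2^lz_l+bk,\qquad
u\in[0,a),\quad z_l\in\{0,1\},\quad k\in\{0,1,2,\dots\},
\end{equation}
in which $z_l=\lfloor2^{-l}z\rfloor\bmod2$ is the $l$th binary digit of $z$.
For $\mu>0$, define
\[
\pi_l(\mu)=\frac1{1+e^{2^l/\mu}},\qquad
S(\mu)=\sum_lH(\pi_l(\mu)).
\]

\begin{lemma}\label{lem:split}
Let $Z$ be exponential with mean $\mu$, and let $U$, $(Z_l)$, $K$ be its
components in \eqref{eq:expand}. They are mutually independent. The density
of $U$ on $[0,a)$ is proportional to $e^{-u/\mu}$, the digit $Z_l$ is
Bernoulli$(\pi_l(\mu))$, and $\Pr\{K=k\}$ is proportional to $e^{-bk/\mu}$.
Moreover,
\begin{equation}\label{eq:identity}
\log(e\mu)=h(U)+S(\mu)+H(K).
\end{equation}
\end{lemma}

\begin{proof}
For fixed $(z_l)$ and $k$, the map $u\mapsto z$ is a translation. The joint
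density of the components is therefore the density of $Z$, namely
\[
f(z)=\frac1\mu e^{-z/\mu}
=\frac1\mu\,e^{-u/\mu}\Big(\prod_le^{-2^lz_l/\mu}\Big)e^{-bk/\mu}.
\]
This is a product of functions of the separate components, so they are
independent, and normalizing each factor gives the stated laws. Thus $f(Z)$ is
the product of the marginal density of $U$ and the marginal mass functions of
the $Z_l$ and $K$, each evaluated at its component. Applying $-\EE\log$ gives
\eqref{eq:identity}, since $-\EE\log f(Z)=\log(e\mu)$.
\end{proof}

\section{Coding over the expansion}\label{sec:mod}

The transmitter chooses a binary codeword $(X_{1,l},\dots,X_{n,l})$ for each
level $l$ and sends $X_i=\sum_l2^lX_{i,l}$. By Lemma~\ref{lem:split}, the
$l$th digits $N_{1,l},\dots,N_{n,l}$ of the noise are i.i.d.\ Bernoulli with
parameter $q_l\triangleq\pi_l(E_N)$. The noise is not truncated at any point.

\subsection{Decoding carryovers}

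We include the achievability statement of \cite[Theorem~3]{KASV} with a proof,
so that the paper is self-contained.

\begin{theorem}\label{thm:rate}
If $p_l\in[0,\frac12]$ and $\sum_l2^lp_l\leq E_X$, then expansion coding
achieves every rate below
\[
R_2=\sum_l\big[H(p_l\otimes q_l)-H(q_l)\big].
\]
\end{theorem}

\begin{proof}
At level $l$, use a BSC$(q_l)$ code from Section~\ref{sec:model}, with at most
$np_l$ ones per codeword and rate just below the $l$th summand. If that
summand is zero, send zeros. The input constraint is then met.

Decode from the lowest level upward. If the levels below $l$ are decoded
correctly, subtracting them from $Y_i$ leaves
$N_i+\sum_{j\geq l}2^jX_{i,j}$. The $l$th digit of this number is
$N_{i,l}\oplus X_{i,l}$, and the receiver passes these digits to the decoder
for level $l$. The probability that the first error occurs at level $l$ is
thus at most the error probability of that code on BSC$(q_l)$. The sum of
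these finitely many probabilities tends to zero.
\end{proof}

\subsection{Gap to capacity}

Bounding the two boundary terms in \eqref{eq:identity} gives the total entropy
of the digits in use.

\begin{lemma}\label{lem:window}
For every $\mu>0$,
\[
\log\frac{e\mu}{a}-\frac{2\mu}{b}\log e
\;\leq\;S(\mu)\;\leq\;
\log\frac{e\mu}{a}+\frac a\mu\log e.
\]
\end{lemma}

\begin{proof}
The density of $U$ lives on an interval of length $a$ and varies there by a
factor of at most $e^{a/\mu}$, so it never exceeds $e^{a/\mu}/a$. Hence
\[
\log a-\frac a\mu\log e\leq h(U)\leq\log a.
\]
With $t=b/\mu$, the geometric variable $K$ has mean $m=1/(e^t-1)$ and law
$\Pr\{K=k\}=e^{-tk}/(1+m)$. Since $\ln(1+m)\leq m$ and $e^t-1\geq t(1+t)/2$,
\[
0\leq H(K)=\big(tm+\ln(1+m)\big)\log e
\leq\frac{t+1}{e^t-1}\log e\leq\frac2t\log e.
\]
Substitute these bounds into \eqref{eq:identity}.
\end{proof}

We now take $E_N=1$, as the calculations in \cite{KASV} do. This is only a
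choice of unit, since input and output may both be divided by $E_N$.

\begin{theorem}\label{thm:gap}
Let $E_N=1$ and $\SNR>0$, and let $L\geq0$ be an integer. Take $L_1=L$,
$L_2=\lfloor L+\gamma\rfloor$ and $p_l=\pi_l(1+\SNR)$. Then expansion coding
with time sharing achieves every rate below
\[
\hat C=\frac{\SNR}{1+\SNR}\sum_l\big[H(p_l\otimes q_l)-H(q_l)\big],
\]
and the gap $\Delta C=C-\hat C$ satisfies
\begin{equation}\label{eq:gap}
\Delta C\leq\gamma2^{-\gamma}+3\cdot2^{-L}\log e.
\end{equation}
In particular, for any $\epsilon>0$ and $c=\log\frac{16\log e}{\epsilon}$, the
conditions $\gamma\geq2c$ and $L\geq c$ imply $\Delta C\leq\epsilon/4$.
\end{theorem}

\begin{proof}
Put $\mu=1+\SNR=2^\gamma$. Taking expectations in \eqref{eq:expand} gives
$\sum_l2^lp_l\leq\mu$. Use the codes of Theorem~\ref{thm:rate}, with energy
budget $\mu$, for a fraction $\SNR/\mu$ of the time, and send zero otherwise.
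The mean input is at most $\SNR=E_X$, and the rate approaches $\hat C$.

For independent bits $B$ and $B'$ we have
$H(B\oplus B')\geq H(B\oplus B'\mid B')=H(B)$, so
$H(p_l\otimes q_l)\geq H(p_l)$. Lemma~\ref{lem:window} now gives
\begin{equation}\label{eq:main}
R_2\geq S(\mu)-S(E_N)
\geq\log\frac{\mu}{E_N}-\Big(\frac{a}{E_N}+\frac{2\mu}{b}\Big)\log e.
\end{equation}
Here $E_N=1$, $a=2^{-L}$ and $b>2^L\mu$, so
$R_2\geq\gamma-3\cdot2^{-L}\log e$. Since $\hat C=(1-2^{-\gamma})R_2$,
\[
\Delta C=\gamma2^{-\gamma}+(1-2^{-\gamma})(\gamma-R_2)
\leq\gamma2^{-\gamma}+3\cdot2^{-L}\log e.
\]
Finally, $\ln\mu\leq\sqrt\mu$ gives
$\gamma2^{-\gamma}\leq2^{-\gamma/2}\log e$. If $\gamma\geq2c$ and $L\geq c$,
it follows that $\Delta C\leq4\cdot2^{-c}\log e=\epsilon/4$.
\end{proof}

\section{Discussion}\label{sec:disc}

We close with two remarks.

\begin{itemize}
\item The derivation of \eqref{eq:main} is valid for all $\mu,E_N>0$ and any
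range of levels, with $p_l=\pi_l(\mu)$. It therefore also covers the variant
in \cite[Theorem~7, part~2]{SKAV}, which takes $\mu=E_X$ and needs no time
sharing. The hypotheses there are $0<\epsilon<1$,
$2^{-L_1}\leq\epsilon E_N$, $2^{-L_2}E_X\leq\epsilon$ and
$\SNR\geq1/\epsilon$. Under them, \eqref{eq:main} gives
\[
C-R_2\leq\log\Big(1+\frac1{\SNR}\Big)+2\epsilon\log e\leq3\epsilon\log e,
\]
in place of the bound $5\epsilon\log e$ stated there.

\item The results above concern the receiver that decodes carryovers. The
receiver of \cite{KASV,SKAV} that treats carryovers as noise has a different
rate, and it is not analyzed here.
\end{itemize}

\end{document}
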